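# The Price of Parallel Statistics in Online Change-Point Detection of Linear Regression Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The parallel-sum algorithm of Geng, Zhang, Huie and Lai detects a change in a linear regression model by correlating the response with one regressor at a time. It is cheap, but for an $s$-sparse change its delay is guaranteed only to be within a factor $2s$ of the optimum. In this paper, we ask how much of this loss is forced by the use of componentwise statistics. For i.i.d. Gaussian explanatory vectors, the answer is an absolute constant, $c^*=1.2758\ldots$. Given any detection rule, of any computational complexity, we construct a componentwise rule that meets the same false alarm constraint and whose delay is, to first order, at most $c^*$ times as large. This holds simultaneously for all post-change coefficients bounded away from zero, uniformly in the dimension $p$, and without sparsity. The constant cannot be lowered. We also give an explicit algorithm, with cost $O(p)$ per window, that is within this factor of the minimax delay on every class invariant under permutations and sign changes. Both the non-Bayesian and the Bayesian formulations are treated.**

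***Index Terms*—Change-point detection; linear regression model; marginal correlation; sequential analysis.**

## I. Introduction

Many monitoring tasks require a quick alarm when the coefficient of a linear model changes. With many regressors, refitting the model on every recent window is expensive, and under a sparsity constraint it is a combinatorial problem. It is much cheaper to track the correlation between the response and each regressor separately.

Geng, Zhang, Huie and Lai [1] built their parallel-sum algorithm on this idea. For fixed dimension and uncorrelated regressors, they bound its delay by $2s$ times the optimum, where $s$ is the sparsity. They attribute the loss of optimality to the mismatch between the componentwise models and the true one. This suggests a question: *how much delay must be lost by a detector that looks at the regressors one at a time?*

We answer it for Gaussian explanatory vectors. If the change has signal-to-noise ratio $\rho$, the exact worst-case price is the factor

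$$c(\rho)=\frac{\rho}{\rho-\log(1+\rho)+\rho/(1+\rho)},\qquad c^*:=\max_{\rho>0}c(\rho)=1.2758\ldots \tag{1}$$

The answer has three parts. Every rule is matched by a componentwise rule up to this factor (Theorem III.2). Under permutation and sign symmetry, one explicit low-complexity algorithm does the matching (Theorem III.3). No smaller factor is possible (Theorem III.5). The comparison is uniform in the dimension, so it covers regimes in which the optimal delay is not given by the classical information bound.

Several works are closely related. Asymptotically optimal rules in fixed dimension go back to [2]–[4], and Lee and Xie [5] recently obtained one for generalized linear models with iterative updates. In high dimension, Ingster, Tsybakov and Verzelen [6] used the response energy and normalized marginal correlations to reach fixed-sample detection boundaries for sparse signals. We use the same two statistics. Cho and Li [7] showed that covariance scanning attains offline minimax rates up to possible logarithmic factors, and Moen [8] discusses its online use. To our knowledge, no earlier work compares componentwise rules with arbitrary rules up to a sharp, dimension-free constant. In Gaussian multi-stream problems [9], [10], componentwise sums are sufficient and the question does not arise.

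We also borrow several techniques. The reduction from stopping rules to tests is Lai's [4]. Interpolating between regression and a Gaussian channel, with a small side channel to force concentration, comes from work on the replica formula for i.i.d. priors [13], [14]. Our one-sample estimate follows Reeves [15]. The histogram statistic is Hoeffding's [16]. The exponent in our converse has the form of the zero-rate testing exponent of [11], [12].

Section II gives the model, Section III the results, and Section IV numerical values. Section V concludes. The proofs are in the appendices.

## II. Model

After the known pre-change coefficient is subtracted, the observer sees pairs $(\mathbf x_n,y_n)$ with

$$y_n=\begin{cases}\epsilon_n,&n<t,\\ \mathbf a^T\mathbf x_n+\epsilon_n,&n\ge t.\end{cases} \tag{2}$$

The variables $\epsilon_n\sim\mathcal N(0,1)$ and $\mathbf x_n\sim\mathcal N(0,\mathbf R)$ are all independent, and $\mathbf R\succ0$ is a known $p\times p$ matrix. The change-point $t$ and the vector $\mathbf a$ are unknown. Put $\rho(\mathbf a)=\mathbf a^T\mathbf R\mathbf a$. We write $P_0$ and $P_{\mathbf a}$ for the laws of pre-change and post-change samples.

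The theory in [1] takes the regressors to be deterministic, while its simulations draw them independently. We need the random model, because with a design known in advance the correlations are sufficient statistics.

A *rule* is a stopping time $\tau\ge1$ for the filtration $\mathcal F_n$ of the pairs. In the non-Bayesian setup, $\tau$ is *feasible* if its average run length to false alarm satisfies $\mathbb E_0\tau\ge\gamma$. Its delay is

$$\mathrm{WADD}(\tau;\mathbf a)=\sup_{t\ge1}\operatorname{esssup}\mathbb E_t^{\mathbf a}\big[(\tau-t+1)^+\mid\mathcal F_{t-1}\big],$$

where $\mathbb E_t^{\mathbf a}$ refers to (2). Here we put $L=\log\gamma$ and $d=0$.

In the Bayesian setup, $P(t=m)=q(1-q)^{m-1}$ for $m\ge1$, with $q\in(0,1)$ fixed. A rule is *feasible* if $P(\tau<t)\le\alpha$, and its delay is $\mathrm{ADD}(\tau;\mathbf a)=\mathbb E[\tau-t\mid\tau\ge t]$. Here we put $L=|\log\alpha|$ and $d=|\log(1-q)|$.

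For a window of consecutive samples, let $M$ be the list of the $2p+1$ sums

$$Y=\sum_k y_k^2,\qquad S_i=\sum_k x_{i,k}y_k,\qquad X_i=\sum_k x_{i,k}^2\qquad(1\le i\le p).$$

These are the sums needed for the $p$ simple regressions of the response on one regressor.

**Definition II.1.** A rule is *parallel* if there are measurable sets $\mathcal B_1,\mathcal B_2,\ldots$ such that it stops the first time that, for some $N$, the last $N$ samples give $M\in\mathcal B_N$.

## III. The Price of Parallel Detection

### A. Limitations of the Parallel-Sum Algorithm

The algorithm of [1] is a parallel rule. Up to scaling, it stops when some window makes

$$\sup_{\mathbf a'}\sum_{i=1}^p\Big(a_i'S_i-\tfrac12a_i'^2X_i\Big) \tag{3}$$

reach a threshold. The supremum is over nonzero $s$-sparse vectors whose nonzero entries satisfy $|a_i'|\ge b_i$, for given $b_i>0$. The dependence of its guarantee on $s$ is real.

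**Proposition III.1.** *Let $\mathbf R=\mathbf I$, and fix $p,s,b_i$ and $\mathbf a\ne0$. With any feasible threshold, the parallel-sum algorithm has $\mathrm{WADD}\ge(s-o(1))\,2L/\rho(\mathbf a)$ as $\gamma\to\infty$.*

*Proof:* See Appendix B. ∎

The optimal delay here is $(1+o(1))\,2L/\rho(\mathbf a)$ [2]. The factor $s$ arises because (3) counts one large response $s$ times, which forces a high threshold.

### B. Parallel Rules for the Non-Bayesian Setup

Define

$$\Psi(v)=\frac{v-1-\log v}{2},\qquad J(\rho)=\Psi(1+\rho)+\frac{\rho}{2(1+\rho)},$$

so that $c(\rho)=\rho/(2J(\rho))$. Fix $0<\rho_0<\rho_1<\infty$. In the next two theorems, $C$ and $\gamma_0$ depend only on $\rho_0$ and $\rho_1$.

**Theorem III.2.** *For every $p$, $\mathbf R$, $\gamma\ge\gamma_0$ and feasible rule $\tau$, there is a feasible parallel rule $\tau'$ such that*

$$\mathrm{WADD}(\tau';\mathbf a)\le c(\rho(\mathbf a))\,\mathrm{WADD}(\tau;\mathbf a)+CL^{8/9} \tag{4}$$

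*for all $\mathbf a$ with $\rho_0\le\rho(\mathbf a)\le\rho_1$.*

*Proof:* See Appendix A. ∎

The rule $\tau'$ depends on $\tau$ and need not be easy to compute. We now give an explicit rule. Set

$$\delta=L^{-1/9},\quad B=\lceil L^{3/4}\rceil,\quad w=\Big\lceil\frac{4L}{\Psi(1+\rho_0)}\Big\rceil,\quad u=\frac{L+(B+4)\log L}{1-1/L}.$$

Note that $u=L+O(\delta L)$. Divide $[0,\infty)$ into $B-1$ consecutive bins of length $\delta$ and one final half-line. Let $\omega_j$ be the probability that the absolute value of a standard normal variable falls in bin $j$.

For a window of length $N$, put $\mathbf Z=\mathbf R^{-1/2}(S_1,\ldots,S_p)^T/\sqrt Y$, and let $\nu_j$ count the $|Z_i|$ in bin $j$. The *histogram rule* is

$$U_0=N\,\Psi\big(\max\{Y/N,1\}\big),\qquad U_1=\sum_{j=1}^B\nu_j\log\frac{\nu_j}{p\,\omega_j}, \tag{5}$$

$$\tau_H=\inf\{n:\ U_0+U_1+dN\ge u\text{ on the last }N\text{ samples, for some }N\le\min(n,w)\}. \tag{6}$$

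Let $\mathcal O(\mathbf a)$ be the set of $\mathbf a'$ such that $\mathbf R^{1/2}\mathbf a'$ is a signed permutation of $\mathbf R^{1/2}\mathbf a$.

**Theorem III.3.** *For every $p$, $\mathbf R$ and $\gamma\ge\gamma_0$, the rule $\tau_H$ is feasible. For every feasible $\tau$ and all $\mathbf a$ with $\rho_0\le\rho(\mathbf a)\le\rho_1$,*

$$\mathrm{WADD}(\tau_H;\mathbf a)\le c(\rho(\mathbf a))\max_{\mathbf a'\in\mathcal O(\mathbf a)}\mathrm{WADD}(\tau;\mathbf a')+CL^{8/9}. \tag{7}$$

**Corollary III.4.** *If $c(\rho(\mathbf a))$ is replaced by $1.28$ and $CL^{8/9}$ by $C$, then (4) and (7) hold for all $\mathbf a$ with $\rho(\mathbf a)\ge\rho_0$. The constants $C$ and $\gamma_0$ then depend only on $\rho_0$.*

*Proofs:* See Appendix A. ∎

The next theorem is the converse.

**Theorem III.5.** *Fix $p$, a diagonal $\mathbf R$ and $\mathbf a\neq0$. With $\rho=\rho(\mathbf a)$, put*

$$J_{\mathbf a}=\Psi(1+\rho)-\frac12\sum_{i=1}^p\log\Big(1-\frac{R_{ii}a_i^2}{1+\rho}\Big).$$

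*Feasible parallel rules have $\mathrm{WADD}\ge(1-o(1))L/J_{\mathbf a}$ as $\gamma\to\infty$.*

*The same bound holds if $M$ is replaced by $p$ messages, where the $i$th message is any function of the window's pairs $(x_{i,k},y_k)$ taking at most $e^{o(L)}$ values.*

*Proof:* See Appendix B. ∎

**Remark III.6.**

1) *The factor $c(\rho)$ is sharp for every $\rho$.* Take $\mathbf R=\mathbf I$ and $a_i=\sqrt{\rho/p}$. For fixed $p$, likelihood ratio scans attain delay $(1+o(1))\,2L/\rho$ on the finite set $\mathcal O(\mathbf a)$. On the other hand, $J_{\mathbf a}\to J(\rho)$ as $p\to\infty$.

2) *The value of $c^*$.* The function $c$ tends to $1$ at $0$ and at $\infty$. With $h=\rho/(1+\rho)$, its critical points solve $-\log(1-h)=h+h^2$. This equation has one root $h^*=0.6838\ldots$ in $(0,1)$, because $(-\log(1-h)-h)/h^2$ increases from $1/2$ to $\infty$. Substitution gives $c^*=1/(1-h^*+h^{*2})$.

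3) *Minimax classes.* Let $\mathbf R=\mathbf I$. By Corollary III.4, $\tau_H$ has at most $1.28$ times the minimax delay, plus a constant, on every permutation- and sign-invariant class with $\rho\ge\rho_0$. Examples are the sparse class of [1] with equal $b_i$ and classes of dense changes. The rule is not told the class.

### C. Parallel Rules for the Bayesian Setup

The same construction applies with $d>0$. The term $dN$ in (6) accounts for the prior. Put

$$c_d(\rho)=\frac{\rho/2+d}{J(\rho)+d}\le c(\rho).$$

**Theorem III.7.** *In the Bayesian setup, Theorems III.2 and III.3 hold for all sufficiently small $\alpha$, with ADD in place of WADD and $c_d$ in place of $c$. The constants may also depend on $q$. Theorem III.5 holds as $\alpha\to0$ with the bound $(1-o(1))L/(J_{\mathbf a}+d)$, and the factor $c_d(\rho)$ is sharp.*

*Proof:* Appendices A and B treat both setups together. ∎

### D. Implementation and Discussion

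Extending a window by one sample updates $Y$ and all $S_i$ in $O(p)$ operations. Binning also takes $O(p)$ operations, since only nonempty bins matter. Hence $\tau_H$ costs $O(pw)=O(pL)$ per time slot, which does not grow with time. For non-diagonal $\mathbf R$, whitening each new sample adds $O(p^2)$.

The statistic $U_1$ is itself a parallel sum. It is the supremum of $\sum_i\varphi(|Z_i|)$ over scores $\varphi$ that are constant on bins and satisfy $\mathbb E_0e^{\varphi(|Z_1|)}=1$.

The form of (1) can be explained as follows. One post-change sample carries information

$$\rho/2=\Psi(1+\rho)+\tfrac12\log(1+\rho). \tag{8}$$

The first term lies in the response alone, and $U_0$ collects it. The second lies in the dependence between $\mathbf x$ and $y$, and the marginal correlations retain at least $\rho/(2(1+\rho))$ of it. For weak changes this is nearly all of the second term. For strong changes the first term dominates.

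That accounting ignores the cost of not knowing $\mathbf a$, which is of first order in high dimension. The main step of the proof shows that this cost is, to first order, no larger for $\mathbf Z$ on the lengthened window than for the full data on the original one.

## IV. Numerical Examples

The values in this section are evaluations of the formulas, not simulations. Table I compares $c(\rho)$ with the factor $\rho/(2\Psi(1+\rho))$ obtained from the response energy alone.

**Table I. First-order delay factors**

| $\rho$ | 0.1 | 0.5 | 1 | 2.16 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| $c(\rho)$ | 1.046 | 1.169 | 1.239 | 1.276 | 1.237 | 1.175 | 1.038 |
| energy alone | 21.3 | 5.29 | 3.26 | 2.14 | 1.56 | 1.32 | 1.05 |

The first example of [1] has nonzero coefficients $0.8,\,0.65,\,0.5$, with regressor variances $1.32,\,1.18,\,1.04$. Thus $\rho\approx1.603$. Table II lists the leading coefficients of the delay.

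**Table II. Coefficient of $\log\gamma$ in the example of [1]**

| optimal rule | lower bound for parallel rules | upper bound for $\tau_H$ | upper bound in [1] |
|---|---|---|---|
| 1.247 | 1.474 | 1.584 | 7.484 |

The remainder $L^{8/9}$ becomes negligible slowly, and the threshold $u$ is conservative. These numbers therefore do not predict performance at moderate $\gamma$.

## V. Conclusion

For Gaussian explanatory vectors, restricting a detector to componentwise statistics increases its first-order delay by at most $27.6\%$, in any dimension, and the constant $c^*$ is sharp. On symmetric classes, a histogram of normalized correlations together with the response energy attains this guarantee at linear cost per window. The proofs use a known noise variance and a known Gaussian design law. The price without these assumptions is not determined here.

## Appendix A: Proofs of the Upper Bounds

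Write $\Delta$ for WADD or ADD, and note that $c_0=c$. Whitening leaves $Y$ and $\mathbf Z$ unchanged, so we take $\mathbf R=\mathbf I$. Constants $C$ depend only on $\rho_0,\rho_1,q$, and $L$ is large in terms of these. We write $O_n$ for $n$ post-change samples, $\mathbf g$ for an independent $\mathcal N(0,\mathbf I)$ vector, $\phi$ for the standard normal density, and $D$ for relative entropy.

The proofs rest on six lemmas.

**Lemma A.1** (From rules to tests). *Let $\tau$ be feasible and $n\le w$. There is a test $\psi_n\in[0,1]$ based on $n$ samples with $\mathbb E_0\psi_n\le L^Ce^{-L+dn}$ and $\mathbb E_{\mathbf a}\psi_n\ge1-\Delta(\tau;\mathbf a)/n-1/L$ for all $\mathbf a$.*

**Lemma A.2** (From statistics to rules). *Take at most $L^3$ statistics $U$, each with its own window length $N$ and with $\mathbb E_0e^{(1-1/L)U}\le L^B$. The rule that stops when one of them has $U+dN\ge u$ is feasible. For each of the statistics, the delay of this rule at $\mathbf a$ is at most $N/P_{\mathbf a}(U+dN\ge u)$.*

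**Lemma A.3** (Information bound). *Let $\tau$ be feasible, $n\le w$ and $\rho\le\rho_1$. Let $\mathbf a$ have a finitely supported prior on vectors with $|\mathbf a|^2\le\rho$ and $\Delta(\tau;\mathbf a)+\delta L\le n$. Then*
$$I(\mathbf a;O_n)\le n(\rho/2+d)-L+C\delta L.$$

**Lemma A.4** (Channel comparison). *Let $\rho\in[\rho_0,\rho_1]$ and $\kappa=\log(1+\rho)/\rho$. For every finitely supported prior on $\{|\mathbf a|^2\le\rho\}$ and every $0\le\lambda\le\kappa n$,*
$$I(\mathbf a;\sqrt\lambda\,\mathbf a+\mathbf g)\le I(\mathbf a;O_n)+Cn^{8/9}.$$

**Lemma A.5** (One window). *Let $N\le w$. Under $P_0$, the vector $\mathbf Z$ is $\mathcal N(0,\mathbf I)$ and independent of $Y$, and $\mathbb E_0e^{(1-1/L)U_0}\le L$. If $|\mathbf a|^2\le\rho_1$, then*
$$P_{\mathbf a}\big(U_0<N\Psi(1+|\mathbf a|^2)-\delta L\big)\le C\delta,\qquad P_{\mathbf a}(\mathbf Z\in\cdot)\le C\,P(\boldsymbol\theta_{\mathbf a}+\mathbf g\in\cdot),$$
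*where $\boldsymbol\theta_{\mathbf a}=\sqrt{(N-1)/(1+|\mathbf a|^2)}\;\mathbf a$.*

**Lemma A.6** (Histogram). *Let $|\boldsymbol\theta|^2\le w$. Let $\bar P$ be the average of $\mathcal N(\boldsymbol\theta',\mathbf I)$ over the signed permutations $\boldsymbol\theta'$ of $\boldsymbol\theta$, and let $F$ be its log-likelihood ratio against $\mathcal N(0,\mathbf I)$. Then $\bar P(U_1<F-\delta L)\le C\delta$.*

### A. Proofs of Theorems III.2 and III.3 in Both Setups

*A common step.* Let $\rho\in[\rho_0,\rho_1]$ and $n\le w/2$. Let $\mathcal A$ be a nonempty finite set of vectors with

$$\rho-1/L\le|\mathbf a|^2\le\rho,\qquad\Delta(\tau;\mathbf a)+\delta L\le n.$$

Put

$$H=n(\rho/2+d)-L,\qquad N=\lceil c_d(\rho)n+K\delta L\rceil,\qquad\lambda=\frac{N-1}{1+\rho}.$$

The constant $K$ is chosen below. Until then $C$ does not depend on $K$, although the required size of $L$ may.

Mutual information is nonnegative, so Lemma A.3 gives $n\ge L/C$. By (8),

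$$c_d(\rho)=\frac{\Psi(1+\rho)+d+\frac12\log(1+\rho)}{\Psi(1+\rho)+d+\frac12\rho/(1+\rho)}<(1+\rho)\kappa,$$

with a uniform gap on $[\rho_0,\rho_1]$. Hence $\lambda\le\kappa n$ for large $L$. Also $N\le w$, since $c_d<1.28$.

Choose a prior on $\mathcal A$ that maximizes $I(\mathbf a;\sqrt\lambda\mathbf a+\mathbf g)$. Let $\bar P$ be the output law and $F$ its log-likelihood ratio against $\mathcal N(0,\mathbf I)$. Moving the prior toward a point mass cannot increase the information. Hence $D(\mathcal N(\sqrt\lambda\mathbf a,\mathbf I)\|\bar P)$ is at most the maximal information, for every $\mathbf a\in\mathcal A$. This is the usual optimality condition for capacity [18, Thm. 4.5.1].

By Lemmas A.4 and A.3, the maximal information is at most $H+C\delta L$. Therefore

$$\mathbb EF(\sqrt\lambda\mathbf a+\mathbf g)=\lambda|\mathbf a|^2/2-D\big(\mathcal N(\sqrt\lambda\mathbf a,\mathbf I)\,\|\,\bar P\big)\ge\lambda\rho/2-H-C\delta L.$$

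The function $F$ is $\sqrt{\lambda\rho}$-Lipschitz, so the Gaussian Poincaré inequality bounds the variance by $CL$. Chebyshev's inequality gives

$$P\big(F(\sqrt\lambda\mathbf a+\mathbf g)<\lambda\rho/2-H-C\delta L\big)\le C\delta\qquad(\mathbf a\in\mathcal A). \tag{9}$$

Suppose now that $\rho-1/L\le|\mathbf a|^2\le\rho$ and that a statistic $U'(\mathbf Z)$ satisfies

$$P\big(U'(\boldsymbol\theta_{\mathbf a}+\mathbf g)<\lambda\rho/2-H-C\delta L\big)\le C\delta. \tag{10}$$

By Lemma A.5, with $P_{\mathbf a}$-probability at least $1-C\delta$,

$$U_0+U'+dN\ge N(J(\rho)+d)-H-C\delta L\ge L+(KJ(\rho)-C)\delta L.$$

Fix $K$ so large that the right side is at least $u$. Any rule as in Lemma A.2 that uses $U_0+U'$ at length $N$ then has delay at $\mathbf a$ at most

$$N/(1-C\delta)\le c_d(|\mathbf a|^2)\,n+C\delta L. \tag{11}$$

*Theorem III.2.* Put $n(\mathbf a)=\lceil\Delta(\tau;\mathbf a)+\delta L\rceil$. Group the vectors with $\rho_0\le|\mathbf a|^2\le\rho_1$ and $n(\mathbf a)\le w/2$ by two labels: the value $n=n(\mathbf a)$, and the interval $(\rho-1/L,\rho]$ containing $|\mathbf a|^2$, where $\rho\in\{\rho_1,\rho_1-1/L,\ldots\}$. There are $O(L^2)$ groups.

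In each nonempty group take a finite $1/L$-net $\mathcal A$, and construct $N$ and $F$ as above. Let $\tau'$ use all the resulting statistics $U_0+F(\mathbf Z)$, together with $U_0$ alone at every length up to $w$. This rule is parallel. Since $\mathbb E_0e^{F}=1$, Lemmas A.5 and A.2 show that it is feasible.

Each $\mathbf a$ in a group has a net point $\mathbf a'$ with $|\boldsymbol\theta_{\mathbf a}-\sqrt\lambda\mathbf a'|\le C/\sqrt L$. As $F$ is $C\sqrt L$-Lipschitz, (9) implies (10) for $U'=F$. Then (11) gives (4).

If $n(\mathbf a)>w/2$, use $U_0$ at length $N=\lceil3w/8\rceil$. Here $N\Psi(1+|\mathbf a|^2)\ge3L/2$. By Lemmas A.5 and A.2, the delay is at most $N/(1-C\delta)\le\Delta(\tau;\mathbf a)$.

*Theorem III.3.* Agrawal [17, Thm. I.3] proved that the multinomial statistic $U_1$ with $B$ categories satisfies $\mathbb E_0e^{xU_1}\le(1-x)^{-(B-1)}$ for $0\le x<1$, for every sample size $p$. With Lemmas A.5 and A.2, this shows that $\tau_H$ is feasible.

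Take $\mathcal A=\mathcal O(\mathbf a)$, $\rho=|\mathbf a|^2$ and $n=\lceil\max_{\mathcal A}\Delta(\tau;\cdot)+\delta L\rceil$. If $n>w/2$, argue as above, using $U_1\ge0$. Otherwise apply the common step. The uniform prior is a maximizer, by concavity and symmetry, and $\boldsymbol\theta_{\mathbf a}=\sqrt\lambda\mathbf a$.

The event in Lemma A.6 is invariant under signed permutations. It therefore has the same probability under $\mathcal N(\boldsymbol\theta_{\mathbf a},\mathbf I)$ as under $\bar P$. Thus (9) implies (10) for $U'=U_1$, and (11) gives (7). ∎

### B. Proof of Corollary III.4

Write $\rho=\rho(\mathbf a)\ge\rho_0$ and $\Delta=\mathrm{WADD}(\tau;\mathbf a)$. We first show that

$$2L/\rho\le1.15\,\Delta+C. \tag{12}$$

Let $n=\lceil1.1\Delta\rceil$. If $n>w$, then (12) is immediate. Otherwise $\psi_n$ has power at least $1/12$ and size at most $L^Ce^{-L}$. By a change of measure, the log-likelihood ratio of $n$ samples exceeds $0.99L$ with $P_{\mathbf a}$-probability at least $1/13$. Its mean is $n\rho/2$ and its variance is $n(\rho+\rho^2/2)$. Chebyshev's inequality gives $0.99L\le(\rho/2)(n+C\sqrt n)$, which implies (12).

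Take $\rho_1=\rho_0+1000$. For $\rho\le\rho_1$, (12) gives $CL^{8/9}\le(1.28-c^*)\Delta+C'$, and the theorems apply.

For $\rho>\rho_1$, take $N=\lceil2.1L/\rho\rceil+N_0\le w$. Here $N_0$ is an absolute constant large enough that $P_{\mathbf a}(Y\ge0.99(1+\rho)N)\ge0.99$. On that event, $U_0\ge0.49N\rho\ge u$. Both rules therefore have delay at most $N/0.99\le1.22\Delta+C$. ∎

### C. Proofs of Lemmas A.1 and A.2

*Lemma A.1.* In the non-Bayesian setup, some $t$ with $P_0(\tau\ge t)>0$ satisfies $P_0(\tau<t+w\mid\tau\ge t)\le w/\gamma$. Otherwise we would have $\mathbb E_0\tau<w\sum_{j\ge0}(1-w/\gamma)^j=\gamma$.

Place the $n$ given samples at times $t,\ldots,t+n-1$. Let $\psi_n$ be the probability of $\{\tau<t+n\}$ when the earlier samples are drawn from $P_0$ conditioned on $\tau\ge t$. The size is at most $w/\gamma$, and Markov's inequality gives the power bound.

In the Bayesian setup, feasibility gives $P_0(\tau\le m)\le\alpha e^{dm}$ for all $m$. Put $t_0=\lceil(\log L)/d\rceil$. Draw $t$ and the pre-change samples, and append the $n$ given samples. Let $\psi_n$ be the probability of $\{t\le t_0,\ \tau<t+n\}$. Its size is at most $\alpha e^{d(t_0+n)}$. Its power is at least $1-\mathbb E(\tau-t)^+/n-1/L$, and $\mathbb E(\tau-t)^+\le\mathrm{ADD}$. ∎

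*Lemma A.2.* Markov's inequality gives $P_0(U+dN\ge u)\le L^{-4}e^{-L+dN}$.

In the non-Bayesian setup, the rule stops by time $m$ with probability at most $m/(2\gamma)$, so its mean is at least $\gamma$. In the Bayesian setup, $\sum_{n\ge N}P(t>n)=e^{-dN}/q$, so the false alarm probability is at most $\alpha/(qL)\le\alpha$.

For the delay, consider consecutive disjoint post-change windows of length $N$. They are independent of each other and of the past. ∎

### D. Proof of Lemma A.3

Let $\pi$ be the prior, and let $\Lambda$ be the log-likelihood ratio of the mixture law of $O_n$ against $P_0$. Then

$$I(\mathbf a;O_n)\le n\rho/2-\sum_{\mathbf a}\pi(\mathbf a)\,\mathbb E_{\mathbf a}\Lambda. \tag{13}$$

Let $\Lambda_j$ be the same log-likelihood ratio with sample $j$ omitted. Let $\langle\cdot\rangle_j$ average $\mathbf b$ over the posterior given the other samples. Then

$$\Lambda-\Lambda_j=y_j^2/2+\log\big\langle e^{-(y_j-\mathbf b^T\mathbf x_j)^2/2}\big\rangle_j .$$

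By Jensen's inequality, $|\Lambda-\Lambda_j|\le y_j^2/2+\langle(y_j-\mathbf b^T\mathbf x_j)^2\rangle_j/2$. Under $P_{\mathbf a}$ this posterior is independent of sample $j$, so the second moment is at most $C$. The Efron–Stein inequality gives $\operatorname{Var}_{\mathbf a}\Lambda\le CL$. Jensen's inequality also gives $\mathbb E_{\mathbf a}\Lambda\ge-3n\rho/2\ge-CL$.

By Lemma A.1, $\mathbb E_{\mathbf a}\psi_n\ge2\beta$ on the support of $\pi$, where $\beta=\delta/C$. Choose $v=L-dn-C\log L$ so that $e^v\mathbb E_0\psi_n\le1/L$. A change of measure gives

$$\sum_{\mathbf a}\pi(\mathbf a)\,\mathbb E_{\mathbf a}\big[\psi_n\mathbf 1\{\Lambda\le v\}\big]\le1/L.$$

Outside a set of prior mass at most $1/(\beta L)$, we therefore have $P_{\mathbf a}(\Lambda>v)\ge\beta$. For those $\mathbf a$, Chebyshev's inequality gives $\mathbb E_{\mathbf a}\Lambda\ge v-\sqrt{CL/\beta}$. The average in (13) is thus at least

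$$v-CL^{5/9}-C/\beta\ge L-dn-C\delta L.\qquad∎$$

### E. Proof of Lemma A.4

*Step 1: one sample.* Take any finitely supported prior on the ball. Let $\boldsymbol\mu$ be its mean, $\boldsymbol\Sigma$ its covariance, and $\sigma=\|\boldsymbol\Sigma\|_F\le\rho$. We claim that

$$I(\mathbf a;O_1)\ge\tfrac\kappa2\operatorname{tr}\boldsymbol\Sigma-C\sigma^{1/4}. \tag{14}$$

Put $\mathbf b=\mathbf a-\boldsymbol\mu$ and $y'=\mathbf b^T\mathbf x+\epsilon$. In terms of differential entropy,

$$I(\mathbf a;O_1)=h(y')-I(\mathbf x;y')-h(\epsilon)\ge\tfrac12\mathbb E\log(1+|\mathbf b|^2)-I(\mathbf x;y'),$$

because $h(y')\ge h(y'\mid\mathbf b)$. Since $|\mathbf b|^2\le\rho+2|\boldsymbol\mu^T\mathbf b|$, concavity gives

$$\log(1+|\mathbf b|^2)\ge\kappa\min(|\mathbf b|^2,\rho)\ge\kappa\big(|\mathbf b|^2-2|\boldsymbol\mu^T\mathbf b|\big).$$

Also $\mathbb E|\boldsymbol\mu^T\mathbf b|\le\sqrt{\rho\sigma}$.

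It remains to bound $I(\mathbf x;y')$, which we do as in [15, Lemma 4]. Let $f_{\mathbf x}(y)=\mathbb E_{\mathbf b}\phi(y-\mathbf b^T\mathbf x)$, and let $f(y)$ and $v(y)$ be its mean and variance over $\mathbf x$. Jensen's inequality and $\log(1+z^2)\le z$ for $z\ge0$ give

$$I(\mathbf x;y')\le\int f\log(1+v/f^2)\le\int\sqrt v .$$

Gaussian interpolation and $|\phi'|\le1$ give

$$\big|\operatorname{Cov}_{\mathbf x}\big(\phi(y-\mathbf b^T\mathbf x),\phi(y-\mathbf b'^T\mathbf x)\big)\big|\le|\mathbf b^T\mathbf b'|.$$

For independent copies $\mathbf b,\mathbf b'$ we have $\mathbb E(\mathbf b^T\mathbf b')^2=\sigma^2$, so $v\le\sigma$. Moreover $f_{\mathbf x}\le1$ and $|\mathbf b|^2\le4\rho$, so $v(y)\le f(y)\le e^{-y^2/(2+8\rho)}$. Hence $\int\sqrt v\le\sigma^{1/4}\int f^{1/4}\le C\sigma^{1/4}$. This proves (14).

*Step 2: interpolation.* Let $G(m,\lambda)=I(\mathbf a;O_m,\sqrt\lambda\mathbf a+\mathbf g)$, and let $\boldsymbol\Sigma_{m,\lambda}$ be the posterior covariance given these observations. We use the Gaussian channel identities [19], [20], applied conditionally on $O_m$:

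$$\partial_\lambda G=\tfrac12\mathbb E\operatorname{tr}\boldsymbol\Sigma_{m,\lambda},\qquad\partial_\lambda\mathbb E\operatorname{tr}\boldsymbol\Sigma_{m,\lambda}=-\mathbb E\|\boldsymbol\Sigma_{m,\lambda}\|_F^2.$$

They imply

$$G(m,\lambda+\kappa)-G(m,\lambda)\le\tfrac\kappa2\mathbb E\operatorname{tr}\boldsymbol\Sigma_{m,\lambda},\qquad\int_0^\infty\mathbb E\|\boldsymbol\Sigma_{m,\lambda}\|_F^2\,d\lambda\le\rho.$$

Applying (14) to the posterior bounds $G(m+1,\lambda)-G(m,\lambda)$ from below. Comparing the two increments,

$$G(m,\lambda+\kappa)\le G(m+1,\lambda)+C\big(\mathbb E\|\boldsymbol\Sigma_{m,\lambda}\|_F^2\big)^{1/8}.$$

Take $\lambda=\xi+(n-1-m)\kappa$ and sum over $0\le m<n$. Then average over $\xi\in[0,T]$. By Jensen's inequality, each error term averages to at most $C(\rho/T)^{1/8}$. Since $G$ is nondecreasing in $\lambda$ and $G(n,\xi)\le G(n,0)+\rho\xi/2$, we obtain

$$G(0,\kappa n)\le G(n,0)+\rho T/2+CnT^{-1/8}.$$

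Choose $T=n^{8/9}$. ∎

### F. Proof of Lemma A.5

Write $\rho=|\mathbf a|^2$, $\mathbf r=\mathbf a/\sqrt{1+\rho}$ and $\chi=Y/(1+\rho)\sim\chi_N^2$. Given the responses, the $\mathbf x_k$ are independent with laws $\mathcal N(y_k\mathbf a/(1+\rho),\mathbf I-\mathbf r\mathbf r^T)$. Thus

$$\mathbf Z=\sqrt\chi\,\mathbf r+(\mathbf I-\mathbf r\mathbf r^T)^{1/2}\mathbf g, \tag{15}$$

with $\mathbf g$ independent of $\chi$. The claims under $P_0$ follow from (15) and the Chernoff bound $P_0(U_0\ge x)\le e^{-x}$.

Next,

$$U_0=\max_{v\ge1}\Big[\Big(1-\frac1v\Big)\frac Y2-\frac N2\log v\Big]\ge\frac{\rho\chi}2-\frac N2\log(1+\rho).$$

The right side has mean $N\Psi(1+\rho)$ and variance $N\rho^2/2$. Chebyshev's inequality gives the first bound.

Put $m=\sqrt{N-1}$. The ratio of the density of $\sqrt\chi$ to $\phi(x-m)$ is proportional to $x^{m^2}e^{-mx}$ on $x\ge0$. It is largest at $x=m$, where Stirling's formula bounds it by an absolute constant. Replacing $\sqrt\chi$ in (15) by an $\mathcal N(m,1)$ variable produces exactly $\mathcal N(m\mathbf r,\mathbf I)$. This gives the second bound. ∎

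### G. Proof of Lemma A.6

*Step 1: approximation by a product law.* Set $\eta_i=0$ if $|\theta_i|<\delta$. Otherwise let $\eta_i$ be $|\theta_i|$ rounded up to a multiple of $\delta^2$. Write $m_\theta=\frac12\mathcal N(\theta,1)+\frac12\mathcal N(-\theta,1)$.

In the first case, $D(m_{\theta_i}\|m_0)\le\log\cosh(\theta_i^2)\le\theta_i^4/2$. In the second, $D(m_{\theta_i}\|m_{\eta_i})\le\delta^4/2$. Both bounds are at most $\delta^2\theta_i^2/2$. If $\bar P_\eta$ is the orbit mixture for $\boldsymbol\eta$, convexity gives $D(\bar P\|\bar P_\eta)\le C\delta^2L$.

Let $f=p^{-1}\sum_im_{\eta_i}$. Then $f^{\otimes p}\ge\zeta\bar P_\eta$, where $\zeta$ is the probability that $p$ independent draws from the entries of $\boldsymbol\eta$ reproduce their multiplicities $k_0,k_1,\ldots$. Here $k_0$ counts the zeros. The sequence $\ell(k)=k^ke^{-k}/k!$ is decreasing, so

$$\zeta=\frac{\prod_{j\ge0}\ell(k_j)}{\ell(p)}\ge\prod_{j\ge1}\frac1{e\sqrt{k_j}}.$$

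There are at most $CL^{13/18}$ distinct nonzero values, each of multiplicity at most $CL^2$. Hence $-\log\zeta\le CL^{13/18}\log L\le C\delta^2L$, and

$$D(\bar P\|f^{\otimes p})\le C\delta^2L. \tag{16}$$

*Step 2: binning.* Partition $\mathbb R$ into cells, namely the bins and their reflections. Let $\tilde f$ give each cell the same mass as $f$ does, and be proportional to $\phi$ within each cell. By the chain rule, $D(\bar P\|\tilde f^{\otimes p})$ is the sum of two terms.

The first is the divergence of the cell labels. It is at most (16), by data processing.

The second is the conditional divergence given the labels. By convexity, it is at most the sum over $i$ of the expected divergence between $\mathcal N(\theta_i,1)$ and $\mathcal N(0,1)$, both conditioned on the cell of $\theta_i+g_i$.

On one cell this divergence is $\int_0^{\theta_i}z\,V(z)\,dz$, where $V(z)$ is the variance of $\mathcal N(z,1)$ conditioned on the cell. We have $V\le\delta^2/4$ on bounded cells and $V\le1$ on half-lines. The two half-lines have probability at most

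$$\frac{1+\theta_i^2}{(B-1)^2\delta^2}\le CL^{-5/18}\le C\delta^2.$$

The second term is therefore at most $C\delta^2|\boldsymbol\theta|^2$, and $D(\bar P\|\tilde f^{\otimes p})\le C\delta^2L$.

*Step 3: conclusion.* Let $\Gamma=\log(d\bar P/d\tilde f^{\otimes p})$. The ratio $\tilde f/\phi$ is even and constant on bins, so

$$F=\Gamma+\sum_i\log(\tilde f/\phi)(Z_i)\le\Gamma+U_1.$$

The negative part of a log-likelihood ratio has mean at most $1$. Thus $\mathbb E_{\bar P}\Gamma^+\le C\delta^2L$, and Markov's inequality gives $\bar P(\Gamma>\delta L)\le C\delta$. ∎

## Appendix B: Proofs of the Lower Bounds

Here $p$ and $\mathbf a$ are fixed. Rescaling the coordinates gives $\mathbf R=\mathbf I$. We keep the notation $\rho$ and $\mathbf r$ of (15), and $c'>0$ denotes constants independent of $L$.

Every feasible parallel rule satisfies

$$P_0(M\in\mathcal B_N)\le Ne^{-L+dN}. \tag{17}$$

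In the non-Bayesian setup, disjoint windows give $\mathbb E_0\tau\le N/P_0(M\in\mathcal B_N)$. In the Bayesian setup, use $P_0(\tau\le N)\le\alpha e^{dN}$.

### A. Proof of Theorem III.5 in Both Setups

Fix $\varepsilon\in(0,1)$ and put $n^*=(1-\varepsilon)L/(J_{\mathbf a}+d)$. For $N\le n^*$, the bound (17) is at most $Ne^{-NJ_{\mathbf a}-\varepsilon L}$. We claim that

$$\max_{N\le n^*}P_{\mathbf a}(M\in\mathcal B_N)\le e^{-c'\sqrt L}. \tag{18}$$

Given (18), a union bound over windows yields $P_{\mathbf a}(\tau\le n^*)\to0$. By absolute continuity, the same holds for a change at any fixed time. Hence $\Delta\ge(1-o(1))n^*$ in both setups, and we let $\varepsilon\to0$.

*Proof of (18) for the sums.* If $N<\sqrt L$, the full likelihood ratio is at most $e^{Y/2}$. Also $Y\le L^{3/4}$ outside an event of $P_{\mathbf a}$-probability $e^{-c'\sqrt L}$. A change of measure gives (18) for these $N$.

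For $N\ge\sqrt L$, replace $M$ by the equivalent statistic $(Y,\mathbf Z,\mathbf V)$, where $V_i=X_i-Z_i^2$. Given the responses, $\mathbf V$ is independent of $\mathbf Z$. It is the coordinatewise sum of squares of $N-1$ independent $\mathcal N(0,\mathbf I-\mathbf r\mathbf r^T)$ vectors.

Since $\mathbf I-\mathbf r\mathbf r^T\succeq\mathbf I/(1+\rho)$, each of these vectors is an $\mathcal N(0,\mathbf I/(1+\rho))$ vector plus an independent remainder. Given the remainders, the variables $(1+\rho)V_i$ are independent noncentral $\chi^2_{N-1}$ variables, with densities at most $1/2$. Together with (15), this shows that the $P_{\mathbf a}$-density of $(Y,\mathbf Z,\mathbf V)$ is bounded uniformly in $N\ge3$.

Under $P_0$, the coordinates of this statistic are independent, with laws $\chi_N^2$, $\mathcal N(0,1)$ and $\chi^2_{N-1}$. When $Y/N$ and all $V_i/N$ lie in a compact subset of $(0,\infty)$, Stirling's formula shows that minus the logarithm of the $P_0$-density is

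$$N\Psi(Y/N)+\sum_i\big[Z_i^2/2+N\Psi(V_i/N)\big]+O(\log N). \tag{19}$$

Under $P_{\mathbf a}$, the ratios $Y/N$, $Z_i^2/N$ and $V_i/N$ tend to $1+\rho$, $r_i^2$ and $1-r_i^2$. Fixed deviations have exponentially small probability in $N$. At the limiting values, the main term of (19) equals $NJ_{\mathbf a}$.

Thus, outside an event of probability $e^{-c'\sqrt L}$, the likelihood ratio of $M$ is at most $e^{NJ_{\mathbf a}+\varepsilon L/2}$. A change of measure proves (18).

*Proof of (18) for messages.* Let $Q$ be the sample law under which each pair $(x_i,y)$ has its $P_{\mathbf a}$-law and the $x_i$ are independent given $y$. Then $D(Q\|P_0)=J_{\mathbf a}$. A Chernoff bound and a change of measure give $Q(M\in\mathcal B_N)\le e^{-c'L}$ for all $N\le n^*$.

Condition on the responses. The $P_{\mathbf a}$-probability of a message vector is at most the smallest of its $p$ marginal probabilities. It is therefore at most the $p$th root of their product, and that product is its $Q$-probability. Summing over the $e^{o(L)}$ message vectors and using Jensen's inequality,

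$$P_{\mathbf a}(M\in\mathcal B_N)\le e^{o(L)}\,Q(M\in\mathcal B_N)^{1/p}.$$

This proves (18).

*Sharpness of $c_d$.* Apply Lemma A.2 to the full log-likelihood ratios of the finitely many points of $\mathcal O(\mathbf a)$, at length $N=\lceil(u+\delta L)/(\rho/2+d)\rceil$. By Chebyshev's inequality, the resulting feasible rule has delay at most $(1+o(1))L/(\rho/2+d)$ on $\mathcal O(\mathbf a)$. Now take $a_i=\sqrt{\rho/p}$ with $p$ large, so that $J_{\mathbf a}$ is arbitrarily close to $J(\rho)$. ∎

### B. Proof of Proposition III.1

Consider a window of one sample with $0<|x_i|\le1$ for $i\le s$ and $|y|\ge\max_ib_i$. Choosing $a_i'=y/x_i$ for $i\le s$ shows that (3) is at least $sy^2/2$. By (17) with $N=1$, the threshold must be at least $(1-o(1))sL$.

On any window, (3) is at most $\sum_iS_i^2/(2X_i)$, which is at most $pY/2$. Fix $\varepsilon>0$ and consider the windows within the first $(1-\varepsilon)2sL/\rho$ post-change samples. The deviation bounds used above show that, with probability tending to one, both of the following hold:

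- every such window of length $N\ge\sqrt L$ has $\sum_iS_i^2/(2X_i)\le(1+\varepsilon)N\rho/2$;
- every shorter one has $Y\le L^{3/4}$.

On this event the statistic never exceeds $(1-\varepsilon^2)sL$, so no alarm is raised. Letting $\varepsilon\to0$ completes the proof. ∎
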